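# Asynchronous Stochastic Optimization with Nearly Block-Diagonal Hessians: A Threshold at Block Size Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Delay Compensated ASGD (DC-ASGD) assumes that the Hessian is close to its diagonal, and uses this to recover the rate of sequential SGD under delay. We study how much more such an assumption can give. Consider a non-convex $L$-smooth objective with initial gap $D$, gradient variance $\sigma^2$ and delay $\tau$, whose Hessian is everywhere within $\delta$ of its block-diagonal part. For known blocks of size at most three, we find an $\varepsilon$-stationary point in

$$\tilde O\big((1+\delta D/\varepsilon^2)(\sigma^2/\varepsilon^2+\tau)+LD/\varepsilon^2\big)$$

steps, in any dimension. Thus $\delta$ replaces $L$ even in the leading term $\sigma^2LD/\varepsilon^4$ of SGD. For size three, we need a variance bound for each block.

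We then prove that this is impossible for blocks of size four. Even with $\delta=\tau=0$ and Gaussian noise, every method using only independent stochastic gradients needs $\Omega(\varepsilon^{-2-1/12})$ of them, for fixed $L,D,\sigma>0$. In particular, three is the largest dimension in which $\tilde O(\varepsilon^{-2})$ stochastic gradients suffice.

## 1. Introduction

In asynchronous SGD (ASGD), a gradient reaches the server after the model has moved. Zheng et al. (2017) correct it with a Taylor term in which the Hessian is replaced by a diagonal matrix. Their analysis assumes a bound $\epsilon_D$ on the off-diagonal part of the Hessian. A small $\epsilon_D$ enlarges the admissible delay, but the rate remains that of sequential SGD, which needs order $\sigma^2LD/\varepsilon^4$ gradients.

For general smooth objectives in high dimension, that rate is optimal (Arjevani et al., 2023). The hard instances, however, couple their coordinates strongly. This leaves two questions. Can a small diagonalization error improve the rate itself? If so, can one enlarge the diagonal to blocks, in order to capture more of the Hessian?

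We answer both, and write $\delta$ for the spectral norm of the part of the Hessian outside the blocks.

- **Blocks of size at most three.** Up to logarithms, $\delta$ replaces $L$ in both the noise term and the delay term (Theorem 5.1). With $\delta=0$ the complexity falls from $\varepsilon^{-4}$ to $\tilde O(\varepsilon^{-2})$. Sizes one and two need only the usual variance bound, and size three needs a blockwise bound. No outer-product approximation or third-derivative bound is used.
- **Blocks of size $b\ge4$.** Even for $\delta=0$, every randomized method using independent stochastic gradients needs $\Omega(\varepsilon^{-2-(b-3)^2/(b(b-1))})$ of them as $\varepsilon\to0$ (Theorem 6.1). This holds although the hard functions have derivatives of each order bounded independently of $\varepsilon$.

To our knowledge, Theorem 6.1 is the first lower bound for all stochastic gradient methods that exceeds $\varepsilon^{-2}$ polynomially in a fixed dimension. We also know of no earlier $\tilde O(\varepsilon^{-2})$ bound in dimension three.

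## 2. Problem Setting

We minimize $F\in C^2(\mathbb R^n)$. The variable is split into known blocks $w=(w_j)_j$ of size at most $b$, and $\nabla_j$ denotes the gradient in block $j$. Norms are Euclidean or spectral unless marked otherwise.

**Assumption 1 (Smoothness).** $\|\nabla^2F(w)\|\le L$ for all $w$, and $F(0)-\inf F\le D$.

**Assumption 2 (Diagonalization error).** For all $w$, the matrix obtained from $\nabla^2F(w)$ by zeroing its diagonal blocks has norm at most $\delta$.

For $b=1$, Assumption 2 follows from the Frobenius-norm bound of Zheng et al., imposed at every point.

**Assumption 3 (Noise).** A worker given $w$ returns $g(w)$, drawn with fresh randomness, with mean $\nabla F(w)$ and $\mathbb E\|g(w)-\nabla F(w)\|^2\le\sigma^2$.

We call the noise *blockwise bounded* if $\mathbb E\|g_j(w)-\nabla_jF(w)\|^2\le\sigma_j^2$ for all $w$ and $j$, where $\sum_j\sigma_j^2\le\sigma^2$. The $\sigma_j$ need not be known. This condition is common for coordinate-wise methods (Bernstein et al., 2018), and it is automatic when there is one block.

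At each *step* the server sends one point of its choice to a worker. The reply arrives at most $\tau$ steps later. A batch of $N$ points therefore costs at most $N+\tau$ steps.

Without Assumption 2, delayed SGD takes $O(\sigma^2LD/\varepsilon^4+(\tau+1)LD/\varepsilon^2)$ steps (Stich & Karimireddy, 2020). Lower bounds involving delay appear in Arjevani et al. (2020) and Tyurin & Richtárik (2023). Sun et al. (2026) extend delay compensation to heavy-tailed noise.

The work closest to ours in technique concerns *exact* oracles in fixed dimension (Vavasis, 1993; Bubeck & Mikulincer, 2020; Chewi et al., 2023; Hollender & Zampetakis, 2023; arXiv:2612.42959). There, gradient descent caps every lower bound at $\varepsilon^{-2}$. With noise, Foster et al. (2019) obtain the complexity $\tilde\Theta(\varepsilon^{-2})$ for convex objectives.

## 3. Separable Approximation from Stochastic Gradients

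In Sections 3–5 we pad each block with dummy variables to size $b\in\{2,3\}$. We assume $\delta\le L$ and $\varepsilon^2\le LD$, and we increase $\delta$ to $\varepsilon^2/D$ if it is smaller. Put $\kappa=L/\delta$ and $J=\lceil\log_2(2\kappa)\rceil$. The letter $C$ denotes absolute constants.

### 3.1 Gradient Decomposition on a Box

A *box* is a product $Q(c,h)=\prod_j(c_j+h_j[-1,1]^b)$ with all $h_j\ge0$. Given a box $B$, draw $X$ uniformly from $B$. Let $\phi_j(x)$ be the mean of $F(X)$ after $X_j$ is replaced by $x$. We call $\Phi(w)=\sum_j\phi_j(w_j)$ the *surrogate* on $B$. Up to a constant, it is the first-order part of Hoeffding's decomposition. Each $\nabla\phi_j$ is $L$-Lipschitz.

**Lemma 3.1.** *Under Assumption 2, every $z\in B$ satisfies*
$$\|\nabla F(z)-\nabla\Phi(z)\|\le\omega_B:=2b\,\delta\operatorname{diam}B.$$

This takes the place of the diagonal Taylor term. It holds at every point of $B$, and its error involves neither $L$ nor $n$.

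### 3.2 Approximation of Function Values

Let $\Gamma$ be the set of points of $[-1,1]^b$ that have a coordinate in $\frac14\mathbb Z$. It consists of $9b$ segments or squares, and it contains the origin and the boundary of the cube. For $Q(c,h)\subseteq B$, define
$$u_j(x)=\frac{\phi_j(c_j+h_jx)-\phi_j(c_j)}{h_j},$$
with $u_j(x)=\langle\nabla\phi_j(c_j),x\rangle$ when $h_j=0$.

**Lemma 3.2.** *Let Assumptions 1–3 hold, with blockwise bounded noise if $b=3$. For each $\nu>0$ there is a procedure $\mathrm{Map}(c,h)$ that uses one batch of at most $CJ(\kappa+\sigma^2/\nu^2)$ points and returns lower semicontinuous functions $\hat u_j$ on $\Gamma$. For any box $B\supseteq Q(c,h)$ fixed before the call, the errors $q_j=\sup_\Gamma|\hat u_j-u_j|$ satisfy*
$$\mathbb E\|q\|^2\le CJ^3\big(\nu^2+\delta^2(\operatorname{diam}B)^2\big).$$

This is the step that restricts the block size. Integrating a noisy gradient over a square loses only logarithmic factors, as in the two-dimensional Gaussian free field.

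We define the *defect* of block $j$ as
$$e_j^B(c,h)=\max\Big\{0,\ -\min_{\|x\|_\infty=1}u_j(x)\Big\}.$$
A small defect means that no boundary point of the cube is much lower than its center. We write $e(c,h)$ when $B=Q(c,h)$. An *estimated defect* uses $\hat u_j$ in place of $u_j$.

## 4. Search and Refinement: Algorithm Description

Workers compute ordinary stochastic gradients. The server first searches for a box with small defects, and then shrinks it. Let
$$\eta_*=\frac{c_0}{J^2\delta},\qquad \eta_t=\min\{2^t/L,\ \eta_*\},$$
where $c_0\le1$ is a small absolute constant. The parameters $\nu$ and $T_1\ge J$ are set in Appendix C.

**Algorithm 1 (search).** Start with $w=c=0$, and with scalars $v_j=h_j=0$ for each block. For $t=0,1,\dots$:

1. Put $r=\eta_tv$. Call $\mathrm{Map}(w,r)$ to get estimated defects $\hat d_j$ and boundary minimizers $\hat x_j$. Call $\mathrm{Map}(c,h)$ to get estimated defects $\hat e_j$.
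2. In each block with $\hat d_j>v_j$, set $w_j\leftarrow w_j+r_j\hat x_j$ and $v_j\leftarrow\max\{2v_j,\hat e_j/2\}$.
3. In each other block, set $(c_j,h_j)\leftarrow(w_j,r_j)$ and $v_j\leftarrow v_j/2$.

Return $(c,h)$ as it stands at the start of an iteration drawn uniformly from $\{J+1,\dots,J+T_1\}$.

**Algorithm 2 (refinement).** Blocks with $h_j=0$ stay at $c_j$. Make one run for each $a=0,\dots,J$. In run $a$, put $\rho_j=2^a\delta h_j$, $h^k=2^{-k}h$, $p^0=c$ and $R_j^0=c_j+h_j[-1,1]^b$. For $k=0,\dots,J-1$, call $\mathrm{Map}(p^k,h^k)$ and do the following in each block.

1. Let $p_j^{k+1}$ minimize, over $y\in(p_j^k+h_j^k\Gamma)\cap R_j^k$, the quantity
$$h_j^k\,\hat u_j\Big(\frac{y-p_j^k}{h_j^k}\Big)+32\rho_j\sum_{i=0}^k\frac{\|y-p_j^i\|^2}{h_j^i}.$$
2. In each coordinate, and on each side of $p_j^{k+1}$, take the hyperplane of the grid $p_j^k+\frac14h_j^k\mathbb Z^b$ whose distance from $p_j^{k+1}$ lies in $[h_j^k/4,h_j^k/2)$. Let $R_j^{k+1}$ be the part of $R_j^k$ that these hyperplanes enclose.

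End each run by averaging $1+\lceil\sigma^2/\nu^2\rceil$ gradients at $p^J$. In each block, the output $\hat w$ takes the candidate $p_j^J$ with the smallest estimated block gradient.

The doubling and halving follow pattern search (Torczon, 1997) and Rprop (Riedmiller & Braun, 1993). Algorithm 2 combines gradient flow trapping (Bubeck & Mikulincer, 2020) with recursive regularization (Allen-Zhu, 2018).

## 5. Convergence Analysis

**Theorem 5.1.** *Let Assumptions 1–3 hold with $0\le\delta\le L$, and let $0<\varepsilon^2\le LD$. Suppose that $b\le2$, or that $b=3$ and the noise is blockwise bounded. Then Algorithms 1 and 2 return $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ in at most*
$$C\log^{14}\!\Big(\frac{2LD}{\varepsilon^2}\Big)\left[\Big(1+\frac{\delta D}{\varepsilon^2}\Big)\Big(\frac{\sigma^2}{\varepsilon^2}+\tau\Big)+\frac{LD}{\varepsilon^2}\right]$$
*steps, whatever the dimension $n$.*

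*Proof sketch* (the complete proof is in Appendix C).

*Step 1.* Up to estimation error, $2v$ dominates the defects of the stored box.

*Step 2.* A block either pays for doubling $v_j$ by lowering $F$, or halves $v_j$. Hence $\|v\|$ is small on average.

*Step 3.* In each block, some run of Algorithm 2 has a penalty matched to that block's errors, and this run traps a nearly stationary point. Lemma 3.1 allows different blocks to use different runs.

**Discussions.**

(1) *The noise term is optimal up to logarithms for $b\le2$.* Arjevani et al. (2023) prove that, in high dimension and for $\varepsilon^2$ below a constant multiple of $\ell D$, every randomized method needs $\Omega(\sigma^2\ell D/\varepsilon^4)$ gradients on some $\ell$-smooth instance satisfying Assumption 3. Every $(\delta/2)$-smooth function satisfies Assumption 2.

(2) *Reproducing sequential SGD would not reach this rate.* We use a standard two-coordinate example, with $\varepsilon^2\le LD/12$. Let
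$$F(w)=\varphi(w_1)+\tfrac L2(w_2+2\varepsilon/L)^2,$$
where $\varphi$ has slope $-2\varepsilon$ up to $D/(4\varepsilon)$ and then flattens. Add noise of variance $\sigma^2$ to the second coordinate.

For SGD with constant step $\eta$, the quantity $m_t=\mathbb E(\partial_2F)^2$ obeys $m_0=4\varepsilon^2$ and $m_{t+1}=(1-\eta L)^2m_t+\eta^2L^2\sigma^2$. If $\eta L\sigma^2\ge8\varepsilon^2$, then $m_t\ge4\varepsilon^2$ for all $t$. Otherwise the first coordinate stays on its slope for $\sigma^2LD/(64\varepsilon^4)$ steps. Here $\delta=0$.

(3) *The result concerns oracle complexity.* The server chooses query points freely and stores more than DC-ASGD does. We have not optimized the logarithms and make no claim about practical speed.

## 6. Lower Bound for Larger Blocks

A function of $b$ variables is a single block, so it satisfies Assumption 2 with $\delta=0$. Adding unused variables embeds it in any larger dimension.

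**Theorem 6.1.** *Let $b\ge4$ and $\alpha_b=\frac{(b-3)^2}{2b(b-1)}$. There are constants $c_b,C_b>0$ such that the following holds whenever $LD/\varepsilon^2\ge C_b$ and $\sigma>0$.*

*Suppose that a randomized algorithm makes $T$ adaptive queries without delay, and receives $\nabla F(w)+\mathcal N(0,\sigma^2I/b)$ with independent noise. If its output satisfies $\mathbb E\|\nabla F(\hat w)\|\le\varepsilon$ for every $F$ on $\mathbb R^b$ obeying Assumption 1, then*
$$T\ge c_b\,\frac{\sigma^2}{\varepsilon^2}\Big(\frac{LD}{\varepsilon^2}\Big)^{\alpha_b}.$$
*The hard functions are $C^\infty$ and satisfy $\|\nabla^pF\|\le C_{b,p}D(L/D)^{p/2}$ for every $p\ge1$.*

*Proof sketch* (the complete proof is in Appendix D).

*Step 1.* As in Vavasis (1993) and Bubeck & Mikulincer (2020), we hide a descending tube in a rising background. All nearly stationary points lie at its end.

*Step 2.* The walls of such a tube are steep, so noise does little to stop an algorithm from following them. We therefore widen the tube into $m$ chambers. Each has a much narrower exit, indicated only by a slope of order $\varepsilon$.

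*Step 3.* A randomly placed tube of radius $\varrho$ contributes a mean squared gradient proportional to $\varrho^{b-1}\varrho^{-2}$. This tends to zero with $\varrho$ exactly when $b\ge4$. Searching for tubes is then too expensive, and each chamber costs order $\sigma^2/\varepsilon^2$ queries.

**Discussions.**

(1) The derivative bounds do not depend on $\varepsilon$. Bounding the first three derivatives of $F$, as Zheng et al. do, therefore does not remove the obstruction. Curvature estimates formed from the returned gradients, including outer products, are covered. Exact Hessian oracles are not covered, and the hard functions are not softmax networks.

(2) The exponent $2+2\alpha_b$ tends to $3$ as $b\to\infty$. For functions this smooth the limit cannot be raised, since a Lipschitz gradient and a Lipschitz $p$-th derivative allow $\tilde O(\varepsilon^{-3-1/p})$ stochastic gradients (He, 2024). We do not claim that $\alpha_b$ is sharp for fixed $b$.

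Since $\alpha_4=1/24$, the two theorems give the threshold.

**Corollary 6.2.** *Fix $L,D,\sigma>0$ and $\tau\ge0$. Consider objectives with exactly block-diagonal Hessians, blocks of size at most $b$, and blockwise bounded noise. Then $\tilde O(\varepsilon^{-2})$ steps suffice to reach $\mathbb E\|\nabla F(\hat w)\|\le\varepsilon$ if and only if $b\le3$. The same threshold holds for general smooth objectives on $\mathbb R^b$.*

## 7. Conclusion

A small diagonalization error permits a faster rate than that of sequential SGD. The guarantee extends to blocks of size three under blockwise bounded noise, and fails at size four.

Three questions remain open. We do not know whether size three needs the blockwise noise condition when there are many blocks. For $b\ge4$, we know neither the sharp exponent at $\delta=0$ nor the best coefficient of $\varepsilon^{-4}$ at fixed $\delta>0$.

## References

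- Allen-Zhu, Z. How to make the gradients small stochastically. *NeurIPS*, 2018.
- Arjevani, Y., Shamir, O., Srebro, N. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
- Bubeck, S., Mikulincer, D. How to trap a gradient flow. *COLT*, 2020.
- Chewi, S., Bubeck, S., Salim, A. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.
- Foster, D., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., Woodworth, B. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
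- He, C. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. Preprint, 2024.
- Hollender, A., Zampetakis, M. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- Riedmiller, M., Braun, H. A direct adaptive method for faster backpropagation learning: The RPROP algorithm. *ICNN*, 1993.
- Stich, S., Karimireddy, S. P. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.
- Sun, J., Yao, D., Gong, X., Rabbani, T., Zaheer, M., Li, T. Asynchronous heavy-tailed optimization. arXiv:2602.18002, 2026.
- Torczon, V. On the convergence of pattern search algorithms. *SIAM J. Optim.*, 1997.
- Tyurin, A., Richtárik, P. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
- Vavasis, S. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
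- Zheng, S., Meng, Q., Wang, T., Chen, W., Yu, N., Ma, Z.-M., Liu, T.-Y. Asynchronous stochastic gradient descent with delay compensation. *ICML*, 2017. arXiv:1609.08326.

# Supplementary Material

## A. Lemma 3.1 and Its Proof

Write $B=\prod_jB_j$ and fix $z\in B$. Let $U_j$ be the least $u\ge0$ such that $X_j\in z_j+u^{1/b}(B_j-z_j)$. If $B_j$ is a point, draw $U_j$ uniformly from $[0,1]$ instead. Comparing volumes shows that the $U_j$ are independent and uniform on $[0,1]$. Moreover,
$$\|X_j-z_j\|\le U_j^{1/b}\operatorname{diam}B_j .$$

Let $Y^k_j=z_j$ if $U_j\le2^{-k}$, and $Y_j^k=X_j$ otherwise. Let $a_j^k$ be the mean of $\nabla_jF(Y^k)$ after block $j$ is replaced by $z_j$. Then $a^0=\nabla F(z)$, and $a^k\to\nabla\Phi(z)$ by bounded convergence.

Put $S=\{j:U_j\le2^{-k-1}\}$. Both $Y^k$ and $Y^{k+1}$ agree with $z$ on $S$. By independence,
$$a_j^k-a_j^{k+1}=\mathbb E\big[\nabla_jF(Y^k)-\nabla_jF(Y^{k+1})\mid j\in S\big].$$
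The displacement $Y^k-Y^{k+1}$ vanishes on $S$. It therefore changes the gradient on $S$ only through off-diagonal blocks of the Hessian. Jensen's inequality and Assumption 2 give
$$\begin{aligned}\|a^k-a^{k+1}\|^2&\le2^{k+1}\,\mathbb E\sum_{j\in S}\|\nabla_jF(Y^k)-\nabla_jF(Y^{k+1})\|^2\\&\le2^{k+1}\delta^2\,\mathbb E\|Y^k-Y^{k+1}\|^2\\&\le\delta^2\,2^{-2k/b}(\operatorname{diam}B)^2.\end{aligned}$$
The last line holds because block $j$ moves only if $2^{-k-1}<U_j\le2^{-k}$. Take square roots and sum, using $\sum_{k\ge0}2^{-k/b}\le2b$. ∎

We also record that, for $Q(c,h)\subseteq B$,
$$\|e(c,h)-e^B(c,h)\|\le2\sqrt b\,\omega_B.\tag{1}$$
Indeed, the gradients of the two surrogates differ by at most $2\omega_B$ on $Q(c,h)$. Both surrogates are separable, so we can choose the worst point in all blocks simultaneously. Thus the vector of blockwise maximal gradient differences has norm at most $2\omega_B$. Integrating along the segment from $0$ to $x$, of length at most $\sqrt b$, gives (1).

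## B. Lemma 3.2 and Its Proof

Let $N=4^{\lceil J/2\rceil}$, so that $\kappa\le N\le8\kappa$. A *reading* at $x\in\Gamma$ is the average of $1+\lceil\sigma^2/(N\nu^2)\rceil$ replies at the point $(c_j+h_jx)_j$. Its $j$-th block is
$$\nabla u_j(x)+a_j(x)+\xi_j .$$
Here $\sum_j\|a_j(x)\|^2\le\omega_B^2$ by Lemma 3.1, and $\xi$ is centered with $\mathbb E\|\xi\|^2\le N\nu^2$. For blockwise bounded noise, we also have $\mathbb E\|\xi_j\|^2\le N\nu_j^2$ for fixed numbers with $\sum_j\nu_j^2\le\nu^2$.

It suffices to estimate $u_j$ up to an additive constant on each face $\{x_i=\theta\}$ of $\Gamma$. To fix the constants, normalize each central face at the origin. Normalize every other face at the point where it meets a coordinate axis, which lies on a central face. This multiplies the errors by a constant. Where estimates overlap, take the smallest, which gives lower semicontinuity. Below, gradients are tangential to the face.

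**Segments ($b=2$).** Divide the segment into $N$ equal cells. Take a reading at an independent uniform point $x_i$ of each cell. Estimate $u_j$ at the cell endpoints by $2/N$ times the partial sums of the readings, and interpolate linearly.

The error has three parts:

- The interpolation error is at most $CLh_j/N^2$.
- The terms $a_j$ contribute at most $2(N^{-1}\sum_i\|a_j(x_i)\|^2)^{1/2}$.
- The rest is a partial sum of independent centered variables. Its final variances, summed over $j$, total at most $C(\nu^2+L^2\|h\|^2/N^3)$.

Apply Doob's $L^2$ inequality in each block and sum over blocks. The squared errors have total mean at most $C(\nu^2+\delta^2\|h\|^2+\omega_B^2)$.

**Squares ($b=3$).** Divide the square $S$ into $N$ dyadic cells. Write $\operatorname{av}_R$ for the average over $R$, and fix a block $j$.

Let $R'$ be one of the four children of a dyadic square $R$, and let $o$ be their common corner. With $R_\lambda=o+\lambda(R-o)$, differentiation in $\lambda$ gives
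$$\operatorname{av}_Ru_j-\operatorname{av}_{R'}u_j=\int_{1/2}^1\lambda^{-1}\operatorname{av}_{x\in R_\lambda}\langle\nabla u_j(x),x-o\rangle\,d\lambda .$$
The right side equals $\operatorname{av}_S\langle K,\nabla u_j\rangle$ for a known field $K$, supported in $R$ and bounded by $C/\operatorname{side}(R)$.

Telescoping over at most $J$ levels gives, for each cell $R$, a field $K_R$ such that
$$\operatorname{av}_Ru_j-\operatorname{av}_Su_j=\operatorname{av}_S\langle K_R,\nabla u_j\rangle,\qquad \frac1N\sum_ik_i^2\le CJ^2.\tag{2}$$
Here $k_i$ is the essential supremum of $\|K_R\|$ on cell $i$. The second bound holds because each level has mean square at most $C\operatorname{area}(R)/\operatorname{side}(R)^2=C$.

Take a reading $G_i^0$ at the center $z_i$ of cell $i$, and a reading $G_i$ at an independent uniform point $x_i$ of that cell. Using their $j$-th blocks, estimate the left side of (2) by
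$$\frac1N\sum_i\Big[\langle\operatorname{av}_{\text{cell }i}K_R,\ G_i^0\rangle+\langle K_R(x_i),\ G_i-G_i^0\rangle\Big].$$
Also estimate the two components of $N^{-1/2}\nabla u_j(z_i)$ by those of $N^{-1/2}G_i^0$.

This gives $3N$ statistics, which would be unbiased without the terms $a_j$. The gradient $\nabla u_j$ varies by at most $CLh_j/\sqrt N$ on a cell. By (2) and independence across cells, the centered error of each statistic has variance at most
$$V_j=CJ^2(\nu_j^2+L^2h_j^2/N^2).$$
By Cauchy–Schwarz, the terms $a_j$ change each statistic by at most $CJ\omega_j$, where
$$\omega_j^2=\frac1N\sum_i\big(\|a_j(x_i)\|^2+\|a_j(z_i)\|^2\big),\qquad \sum_j\omega_j^2\le2\omega_B^2 .$$

Repeat everything independently $P=2J+5$ times, and take the median of each statistic. Its error is at most the median absolute centered error plus the largest of the $P$ values $CJ\omega_j$.

By Chebyshev's inequality and a union bound, the probability that some median absolute centered error exceeds $\lambda\sqrt{V_j}$ is at most $3N(2/\lambda)^P\le(4/\lambda)^P$. The largest of them therefore has second moment at most $CV_j$. Also, $\sum_j\max\omega_j^2\le2P\omega_B^2$, where the maximum is over repetitions.

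Finally, on a cell $R$ with center $z$,
$$\big|u_j(x)-\operatorname{av}_Ru_j-\langle\nabla u_j(z),x-z\rangle\big|\le CLh_j/N,\qquad \|x-z\|\le C/\sqrt N .$$
Substituting the medians estimates $u_j-\operatorname{av}_Su_j$ on all of $S$. Since $L/N\le\delta$ and $\|h\|\le\operatorname{diam}B$, summing over $j$ gives the stated error bound.

All readings can be requested in one batch, which has the stated size. ∎

## C. Theorem 5.1 and Its Proof

**Step 1: one search iteration.** A subscript $t$ marks the state at the start of iteration $t$. Let $B_t=Q(w_t,2\eta_tv_t)$.

By induction, $Q(c_t,h_t)\subseteq B_t$. A moving block shifts by at most $r_j$ in the maximum norm, while $r_j$ at least doubles. Any other block stores a cube of radius $r_j$ about $w_j$, and its next radius is at least $r_j/2$.

Let $q,q'$ be the errors of the two calls relative to $B_t$, and put $\zeta_t=\|q\|+\|q'\|+2\sqrt b\,\omega_{B_t}$. Lemma 3.2 gives
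$$\mathbb E[\zeta_t^2\mid\text{past}]\le CJ^3(\nu^2+\delta^2\eta_t^2\|v_t\|^2).\tag{3}$$

Define $y_t=\|(e(c_t,h_t)-2v_t)_+\|$. Initially, $y_0^2\le3\|\nabla F(0)\|^2\le6LD$.

After an update, each block's stored cube lies in the corresponding factor of $B_t$, and its estimated defect is at most $2v_{t+1,j}$. The defect $e_j^{B_t}$ depends only on the cube in block $j$. Hence (1) gives
$$y_{t+1}\le\zeta_t.\tag{4}$$

Let $\bar v_t$ be $v_t$ restricted to the moving blocks. In such a block, $\phi_j$ changes by at most $r_j(q_j-v_j)$. Lemma 3.1 then gives
$$F(w_{t+1})\le F(w_t)-\eta_t\|\bar v_t\|^2+\eta_t\zeta_t\|v_t\|.\tag{5}$$

For nonnegative scalars, $\max\{2v,\hat e/2\}^2\le4v^2+(\hat e-2v)_+^2$. Also, $\|(\hat e-2v_t)_+\|\le y_t+\zeta_t$ by (1). Therefore
$$\|v_{t+1}\|^2\le4\|\bar v_t\|^2+\tfrac14\|v_t\|^2+2y_t^2+2\zeta_t^2.\tag{6}$$
In particular, all these quantities have finite second moments, by induction.

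**Step 2: summation.** Combine (5) and (6), using $4\zeta\|v\|\le\|v\|^2/8+32\zeta^2$ and $\eta_{t+1}\le2\eta_t$:
$$\tfrac12\eta_{t+1}\|v_{t+1}\|^2\le4\big(F(w_t)-F(w_{t+1})\big)+\eta_t\big(\tfrac38\|v_t\|^2+34\zeta_t^2+2y_t^2\big).$$
Sum over $0\le t\le J+T_1$. By (4), $v_0=0$ and $\eta_0\le1/L$,
$$\tfrac18\sum_t\eta_t\|v_t\|^2\le16D+38\sum_t\eta_t\zeta_t^2 .$$
Take expectations and use (3). For small $c_0$, the terms in $\|v_t\|^2$ on the right are absorbed by the left. Thus
$$\sum_t\eta_t\mathbb E\|v_t\|^2\le C(D+J^3\nu^2\eta_*T_1).$$

Put $\gamma^2=D/(\eta_*T_1)+J^3\nu^2$. We have $\eta_t=\eta_*$ for $t\ge J$. At the random output index $t$, both $\mathbb E\|v_t\|^2$ and $\mathbb E\|v_{t-1}\|^2$ are therefore at most $C\gamma^2$. Using (3), (4) and $h_t\le2\eta_*v_t$, the returned box satisfies
$$\mathbb E\|e(c,h)\|^2+J^3\delta^2\,\mathbb E\|h\|^2\le C\gamma^2.\tag{7}$$

**Step 3: refinement.** Condition on $(c,h)$. Use the surrogate on $B=Q(c,2h)$, which contains every box queried by Algorithm 2. Let $\mu_j$ be the largest of $e_j^B(c,h)$, $\delta h_j$, and the errors $q_j$ of all $J(J+1)$ calls. By (1), (7) and Lemma 3.2,
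$$\mathbb E\|\mu\|^2\le CJ^2\gamma^2 .$$
We claim that in each block some run ends with $\|\nabla\phi_j(p_j^J)\|\le CJ\mu_j$. We drop the index $j$.

Suppose first that $Lh\le\mu$. Taylor's inequality gives $\|\nabla\phi(c)\|_1\le e^B+\frac32Lh$. Hence $\|\nabla\phi\|\le C\mu$ on all of $R^0$, and every run works.

Otherwise $\delta h\le\mu<2^J\delta h$, so some run has $\mu\le\rho\le2\mu$. For that run, define
$$\Psi^k(y)=\phi(y)+32\rho\sum_{i=0}^k\frac{\|y-p^i\|^2}{h^i}.$$
By construction, $p^k\in R^k\subseteq p^k+h^k[-1,1]^b$. We prove by induction that
$$\min_{\partial R^k}\Psi^k\ge\Psi^k(p^k)+4\rho h^k.\tag{8}$$
For $k=0$, the boundary lowers $\phi$ by at most $\rho h$, while the penalty there is at least $32\rho h$.

For the induction step, note that $p^{k+1}$ minimizes $\Psi^k$ over $(p^k+h^k\Gamma)\cap R^k$ to within $2\rho h^k$. This set contains $p^k$. Moreover, $\Psi^{k+1}(p^{k+1})=\Psi^k(p^{k+1})$. Let $y\in\partial R^{k+1}$.

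- If $y\in\partial R^k$, then $\Psi^{k+1}(y)-\Psi^{k+1}(p^{k+1})\ge4\rho h^k-2\rho h^k$ by (8).
- Otherwise $y\in(p^k+h^k\Gamma)\cap R^k$ and $\|y-p^{k+1}\|\ge h^k/4$. The new penalty at $y$ is at least $4\rho h^k$, which gives the same inequality.

Since $2\rho h^k=4\rho h^{k+1}$, this proves (8).

By (8), $\Psi^J$ has a minimizer $y_*$ over $R^J$ that lies in the interior. It belongs to every $R^i$, so $\|\nabla\phi(y_*)\|\le64\sqrt3(J+1)\rho$. In addition, $L\|y_*-p^J\|\le\sqrt3\,\delta h$. The claim follows.

Each final gradient average estimates $\nabla\Phi(p^J)$ with mean squared error at most $\nu^2+\omega_B^2$. In each block, choosing the smallest estimate loses at most twice the largest of the $J+1$ errors. Applying Lemma 3.1 at $\hat w\in B$, we obtain
$$\mathbb E\|\nabla F(\hat w)\|^2\le CJ^2\,\mathbb E\|\mu\|^2+CJ(\nu^2+\mathbb E\omega_B^2)\le CJ^4\gamma^2 .$$

**Step 4: counting.** For a large constant $C_1$, take
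$$\nu^2=\frac{\varepsilon^2}{C_1J^7},\qquad T_1=J+\Big\lceil\frac{C_1J^6\delta D}{\varepsilon^2}\Big\rceil .$$
The last bound of Step 3 is then at most $\varepsilon^2$. There are $O(T_1+J^2)$ batches, each costing $O(J\kappa+J^8\sigma^2/\varepsilon^2+\tau)$ steps. Recall that $\delta$ was replaced by $\max\{\delta,\varepsilon^2/D\}$, and that $\kappa\delta=L$. This gives the stated count. ∎

## D. Theorem 6.1 and Its Proof

In this appendix, constants $c,C>0$ may depend on $b$. Write $w=(t,y)\in\mathbb R\times\mathbb R^d$, where $d=b-1\ge3$. For a large integer $m$, define $r$ and $s$ by
$$m^2r^{d-2}=\frac1m,\qquad m^2s^{d-2}=r^d.\tag{9}$$
Then $m^2/s^2=m^{1/\alpha_b}$. For large $m$, we have $r\le1/10$ and $s\le r/10$.

**Step 1: construction.** Fix four $C^\infty$ functions:

- $\beta:\mathbb R^d\to[0,1]$ is radial. It equals $1$ for $\|y\|\le1$, equals $0$ for $\|y\|\ge2$, and has negative radial derivative in between.
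- $\lambda:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[0,1]$ and is supported in $(-1,2)$.
- $\Theta:\mathbb R^d\to[0,\infty)$ is radial and nondecreasing. It vanishes for $\|y\|\le2$ and has radial slope $1$ for $\|y\|\ge3$.

Draw chamber centers $z_1,\dots,z_{m+1}$ independently and uniformly from the unit ball. For $1\le k\le m$, let the exit $\theta_k$ be $z_k$ plus an independent uniform point of the ball of radius $r/2$. Put $\theta_0=0$ and $W_0\equiv1$. For $k\ge1$, put $W_k(y)=\beta((y-z_k)/r)$.

For $0\le k\le m$, define $\psi(t,y)$ as follows. In each line, $\lambda$ is evaluated at $t$ minus the left endpoint of the interval.
$$\psi=\begin{cases}(1-\lambda)W_k(y)+\lambda\,\beta\big(\frac{y-\theta_k}s\big),&t\in[3k,3k+1],\\[3pt]\beta\big(\frac{y-(1-\lambda)\theta_k-\lambda z_{k+1}}s\big),&t\in[3k+1,3k+2],\\[3pt]\beta\big(\frac{y-z_{k+1}}{(1-\lambda)s+\lambda r}\big),&t\in[3k+2,3k+3].\end{cases}$$
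We call these the *exit*, *travel* and *widening* phases. Set $\psi=1$ for $t\le0$, and $\psi=(1-\lambda(t-3m-3))W_{m+1}(y)$ for $t\ge3m+3$. The pieces join smoothly.

Next define the gentle slopes
$$H_k(t,y)=\chi(t-3k)\,\Omega_k(y)\sqrt{s^2+\|y-\theta_k\|^2},$$
where $\Omega_0(y)=\beta(y/3)$ and $\Omega_k(y)=\beta((y-z_k)/(2r))$ for $k\ge1$. The function $H_k$ vanishes unless $t\in I_k:=(3k-1,3k+2)$. These intervals are disjoint, and $\|\nabla H_k\|\le C$.

For a large constant $A$ depending only on $b$, let
$$G=t(1-2\psi),\qquad f=A(G+\Theta)+\sum_{k=0}^mH_k .$$
The function $\psi$ varies only for $0\le t\le3m+4$, and each derivative costs at most a factor of order $1/s$. Also $G\ge-(3m+4)$, $\Theta\ge0$, $H_k\ge0$ and $f(0)=s$. Hence
$$\|\nabla^pf\|\le C_{b,p}\,m/s^p\quad(p\ge1),\qquad f(0)-\inf f\le Cm.\tag{10}$$

**Step 2: small gradients occur only at the end.** We show that
$$\|\nabla f(t,y)\|\ge\tfrac12\quad\text{whenever}\quad\|y-z_{m+1}\|\ge2r.\tag{11}$$
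For large $A$, this holds at any point where $\|\nabla(G+\Theta)\|\ge c$. There are four cases.

*(a) $\|y\|\ge3$.* Here $\nabla_yG=0$ and $\|\nabla\Theta\|=1$.

*(b) $t<0$ or $t>3m+3$.* Under the condition in (11), $|\partial_tG|=1$.

*(c) A travel or widening phase.* If $\|y\|\ge2$, then $\partial_tG=1$. Otherwise $\nabla\Theta=0$. The center and radius of the bump move at bounded speed, so $|\partial_t\psi|\le C\|\nabla_y\psi\|$. Since $\partial_tG=1-2\psi-2t\,\partial_t\psi$ and $\nabla_yG=-2t\nabla_y\psi$, we get
$$|1-2\psi|\le C\|\nabla G\| .$$
This suffices unless $\psi\in[\frac14,\frac34]$. In that range, $\|\nabla_y\psi\|\ge c$ and $t\ge1$, so $\|\nabla_yG\|\ge c$.

*(d) Exit phase $k$, with $\|y\|<3$.* Suppose that $\|y-\theta_k\|\le s$, or that $k\ge1$ and $\|y-z_k\|\ge2r$. Then $\psi$ equals $1$ or $0$ throughout the phase, so $|\partial_tG|=1$.

At all remaining points, $\chi=\Omega_k=1$ and $\nabla\Omega_k=0$. Differentiate in the unit direction from $\theta_k$ to $y$. The narrow bump does not increase in this direction. Neither does $W_k$, because its gradient is nonzero only if $\|y-z_k\|>r$, and then $\langle y-z_k,y-\theta_k\rangle>0$. Since $t\ge0$, the derivative of $G$ is nonnegative.

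The derivative of $\Theta$ is nonnegative for $k=0$ and zero for $k\ge1$. The derivative of $f$ is therefore at least
$$\frac{\|y-\theta_k\|}{\sqrt{s^2+\|y-\theta_k\|^2}}\ge\frac1{\sqrt2}.$$
This proves (11).

**Step 3: the continuation is hard to detect.** Fix $1\le k\le m$. Define $f^{(k)}$ by replacing $\psi$ with $(1-\lambda(t-3k))W_k(y)$ for $t\ge3k$, and deleting $H_k,\dots,H_m$. This function depends only on $Z=(z_1,\dots,z_k,\theta_1,\dots,\theta_{k-1})$. We claim that, for every fixed $(t,y)$,
$$\mathbb E\big[\|\nabla f(t,y)-\nabla f^{(k)}(t,y)\|^2\mid Z\big]\le C\Big(\mathbf 1\{t\in I_k\}+\frac1m\Big).\tag{12}$$

The term $H_k$ contributes at most $C\,\mathbf 1\{t\in I_k\}$. At most one later $H_l$ is active at $t$. Its gradient is bounded, and is nonzero with probability at most $Cr^d\le C/m$.

The rest of $f-f^{(k)}$ vanishes for $t\le3k$. For larger $t$, it is a sum of at most two bumps. Each has a deterministic radius $\varrho\in[s,r]$ and a random center $\gamma$. Its gradient is at most $Cm/\varrho$, and vanishes unless $\|y-\gamma\|\le2\varrho$. If $\gamma$ has conditional density at most $\Delta$, the mean squared gradient is thus at most
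$$C\Delta\,m^2\varrho^{d-2}.$$

- For $3k<t<3k+2$, the radius is $s$. The center is a convex combination of the conditionally independent points $\theta_k$ and $z_{k+1}$. One coefficient is at least $1/2$, so $\Delta\le C/r^d$. By (9), the contribution is at most $C$. These values of $t$ lie in $I_k$.
- For $t\ge3k+2$, the center is $z_l$, or a convex combination of $\theta_l$ and $z_{l+1}$, with $l>k$. Hence $\Delta\le C$. By (9), the contribution is at most $Cm^2r^{d-2}=C/m$.

This proves (12).

**Step 4: change of measure.** Consider an algorithm that makes $T$ queries to $\nabla f+\mathcal N(0,\varsigma^2I)$. Say that it *succeeds* if its output satisfies $\|\hat y-z_{m+1}\|<2r$. Suppose that it succeeds with probability at least $1/2$, averaged over the construction.

The intervals $I_1,\dots,I_m$ are disjoint. So for some $k$, the expected number of queries with $t\in I_k$ is at most $T/m$. Modify the algorithm to abort just before that number would exceed $4T/m$. By Markov's inequality, it still succeeds with probability at least $1/4$.

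Let $\mathbb P$ be the joint law of the construction, the random seed and the transcript of the modified algorithm. Let $\mathbb Q$ be the same law when replies are generated from $f^{(k)}$. Under $\mathbb Q$, given $Z$, the queries and the output are independent of the rest of the construction. Hence
$$\mathbb Q(\text{success})\le(2r)^d\le\tfrac18 .$$
The chain rule for relative entropy, together with (12), gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac1{2\varsigma^2}\,\mathbb E_{\mathbb Q}\sum_i\|\nabla f(w_i)-\nabla f^{(k)}(w_i)\|^2\le\frac{CT}{m\varsigma^2},$$
where the sum runs over the queries made. The two success probabilities differ by at least $1/8$. By Pinsker's inequality, the left side is at least $1/32$. Therefore
$$T\ge c\,m\varsigma^2.\tag{13}$$

**Step 5: scaling.** For a small constant $c_1$ depending on $b$, put
$$F(w)=\frac{c_1D}m\,f\big(s\sqrt{L/D}\;w\big).$$
By (10), $F$ satisfies Assumption 1 and the stated derivative bounds. Its gradient is $a\nabla f$ at the rescaled point, where
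$$a=c_1\sqrt{LD}\,\frac sm=c_1\sqrt{LD}\;m^{-1/(2\alpha_b)} .$$
Let $m$ be the largest integer for which $a\ge4\varepsilon$. If $C_b$ is large enough, then $m$ is as large as the construction requires. By maximality, $a\le C\varepsilon$ and $m\ge c(LD/\varepsilon^2)^{\alpha_b}$.

By (11), an unsuccessful output has $\|\nabla F\|\ge2\varepsilon$. An algorithm with $\mathbb E\|\nabla F(\hat w)\|\le\varepsilon$ must therefore succeed with probability at least $1/2$. Its rescaled oracle has $\varsigma^2=\sigma^2/(ba^2)$. Now (13) gives
$$T\ge c_b\,\frac{\sigma^2}{\varepsilon^2}\Big(\frac{LD}{\varepsilon^2}\Big)^{\alpha_b}.\qquad∎$$
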